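# A Sharp Disturbance Threshold for the Optimal Consensus Flow on Fixed Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Plain consensus on a strongly connected graph survives every disturbance that tends to zero. We study how much of this robustness remains when each agent also moves toward its own closed convex set. The graph is fixed and strongly connected, its weights are constant, and the sets have a nonempty, possibly unbounded, intersection. For $\kappa\ge0$, consider vanishing disturbances with $\int_0^\infty\log^\kappa(e+t)|\delta(t)|^2dt<\infty$. The disagreement and the distances to the individual sets tend to zero, for all such disturbances, sets and dimensions, if and only if $\kappa\ge2\theta/\pi$, where $\theta$ is an explicit angle computed from the Laplacian. In particular, finite energy suffices exactly when the weights satisfy detailed balance. For every other such graph, including the directed triangle, we construct sets in $\mathbb R^{11}$ and a smooth vanishing disturbance of finite energy under which the disagreement is unbounded.**

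***Index Terms*— Multi-agent systems, optimal consensus, directed graph, robustness, lower bound**

## I. INTRODUCTION

Finding a common point of convex sets held by different agents is a basic task in distributed optimization. A discrete-time method was analyzed in [3]. In [1], Shi, Johansson and Hong added a projection term to the continuous-time consensus rule and obtained optimal consensus under uniform joint strong connectivity. Bidirectional graphs were treated in [2] for a bounded intersection. A proof by differential inequalities was given in [4], and linear equations were studied in [5].

One ingredient of [1] is a robustness statement: without the projection term, consensus survives every disturbance that tends to zero [1, Proposition 3.1]. Input-to-state estimates of this kind were developed in [6]. It is natural to ask whether the full flow is equally robust, since [1] assumes neither that the intersection is bounded nor that the sets intersect regularly.

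Two classical results bear on this question. Projection methods tolerate summable errors (see [7] and its references). Gradient flows of convex functions satisfy an energy estimate under square-integrable forcing [8], which covers undirected graphs with symmetric weights. For nonsymmetric linear operators in infinite dimension, that estimate can fail. This follows from McIntosh's counterexample to Kato's square root problem [9], [10]. Linear examples do not answer the question in $\mathbb R^m$, however. With affine sets on a fixed strongly connected graph, the flow is exponentially stable transverse to its equilibria and tolerates every vanishing disturbance.

This paper shows that, with general convex sets, the failure occurs in a fixed finite dimension. It occurs on every fixed strongly connected graph whose constant weights violate detailed balance. We also find the exact power of $\log t$ by which the energy must be weighted to restore robustness in all dimensions. To our knowledge, both results are new. A fixed strongly connected graph is the simplest case allowed in [1], so the examples limit any extension of its main theorem to disturbed dynamics. The matching positive result is proved only for fixed graphs with constant weights.

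Section II sets up the model. Section III states the main theorem and proves the upper estimate. Section IV constructs the examples and completes the proof, and Section V concludes.

## II. PROBLEM FORMULATION

Let $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ has a state $x_i\in\mathbb R^m$ and knows the set $\mathcal S_i$ of minimizers of its own cost function.

**Assumption 1.** Each $\mathcal S_i$ is closed and convex, and $\mathcal S_0=\bigcap_i\mathcal S_i\ne\emptyset$.

We write $\mathrm i=\sqrt{-1}$. Complex inner products are conjugate-linear in the first argument.

### A. Communication Network Model

Let $a_{ij}>0$ if the digraph has an arc from $j$ to $i$, and $a_{ij}=0$ otherwise.

**Assumption 2.** The digraph is fixed and strongly connected, and the weights are constant.

The Laplacian acts on stacked vectors by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Let $w$ be the positive vector with $w^TL=0$ and $\sum_iw_i=1$. The graph is *reversible*, or satisfies detailed balance, if $w_ia_{ij}=w_ja_{ji}$ for all $i,j$.

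Put $\langle x,y\rangle_w=\sum_iw_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|$. Then
$$\operatorname{Re}\langle Lx,x\rangle_w=\tfrac12\sum_{i,j}w_ia_{ij}|x_i-x_j|^2. \tag{1}$$
Define
$$\mathcal B(x,y)=\langle Lx,(I+L)y\rangle_w,\qquad [x]^2=\operatorname{Re}\mathcal B(x,x),\qquad \mathcal H(x)=\max_{i,j}|x_i-x_j|.$$
The forms $\mathcal B(x,y)$ and $\langle Lx,y\rangle_w$ are unchanged when a consensus vector is added to either argument. By (1), $[\cdot]$ is a seminorm, and each of $[x]^2$, $|\langle Lx,x\rangle_w|$ and $\operatorname{Re}\langle Lx,x\rangle_w$ is comparable to $\mathcal H(x)^2$. The constants depend only on the weighted graph.

*Definition 2.1:* The *angle* and the *critical exponent* of the graph are
$$\theta=\max_{\xi\in\mathbb C^N,\ L\xi\ne0}|\arg\mathcal B(\xi,\xi)|\in[0,\pi/2),\qquad \kappa_*=2\theta/\pi .$$

Summing over coordinates shows that $\mathcal B(x,x)$ lies in the sector $|\arg z|\le\theta$ for complex stacked vectors of any dimension.

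*Remark 2.1:* We have $\theta=0$ exactly when $L$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$, that is, when the graph is reversible. For the directed $N$-cycle with unit weights, the Fourier basis gives $\tan\theta=\frac13\cot(\pi/N)$. Thus $\kappa_*\approx0.121$ for the triangle, and $\kappa_*\to1$ as $N\to\infty$.

### B. Distributed Control Law

For a closed convex set $\mathcal S$, let $|y|_{\mathcal S}$ be the distance to it and $\mathcal P_{\mathcal S}$ the projection onto it. The projection is nonexpansive, and
$$\langle y-\mathcal P_{\mathcal S}(y),\,z-\mathcal P_{\mathcal S}(y)\rangle\le0\quad(z\in\mathcal S),\qquad \nabla|y|_{\mathcal S}^2=2(y-\mathcal P_{\mathcal S}(y)). \tag{2}$$
The inequality characterizes $\mathcal P_{\mathcal S}(y)$ among the points of $\mathcal S$.

We study the flow of [1] with an additive disturbance:
$$\dot x_i=\sum_ja_{ij}(x_j-x_i)+\mathcal P_{\mathcal S_i}(x_i)-x_i+\delta_i(t). \tag{3}$$
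With $\mathcal P(x)=(\mathcal P_{\mathcal S_i}(x_i))_i$, this reads
$$\dot x+\mathcal A(x)=\delta,\qquad \mathcal A(x)=Lx+x-\mathcal P(x).$$
The map $\mathcal A$ is Lipschitz, and it is monotone for $\langle\cdot,\cdot\rangle_w$. Solutions are therefore global and unique for locally integrable $\delta$. We measure the error by
$$\rho(x)=\mathcal H(x)+\max_{i,j}|x_i|_{\mathcal S_j}.$$
It vanishes exactly at the *optimal consensus states* $x_1=\dots=x_N\in\mathcal S_0$.

*Definition 2.2:* For $\kappa\ge0$, the class $\mathcal D_\kappa$ consists of the continuous disturbances with $\delta(t)\to0$ and
$$\int_0^\infty\log^\kappa(e+t)\,\|\delta(t)\|^2dt<\infty .$$
The graph *tolerates* $\mathcal D_\kappa$ if $\rho(x(t))\to0$ for every $m$, all sets satisfying Assumption 1, every initial state and every $\delta\in\mathcal D_\kappa$.

*Remark 2.2:* Optimal consensus in the sense of [1] means $\mathcal H\to0$ and $|x_i|_{\mathcal S_0}\to0$. It implies $\rho\to0$, and the converse holds when $\mathcal S_0$ is bounded. Our positive result concerns $\rho$. Our examples make $\mathcal H$ unbounded, so they violate both notions.

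## III. MAIN RESULT

Assumptions 1 and 2 are in force from now on.

**Theorem 3.1:** A graph tolerates $\mathcal D_\kappa$ if and only if $\kappa\ge\kappa_*$. More precisely:

(i) If $\kappa\ge0$ and $\delta\in\mathcal D_\kappa$, every solution of (3) satisfies
$$\rho(x(t))=o\big((\log t)^{(\kappa_*-\kappa)/2}\big).$$

(ii) Let $\kappa,\nu\ge0$ and $\kappa+2\nu<\kappa_*$. There are a finite $m$, sets $\mathcal S_i\subset\mathbb R^m$ with unbounded intersection, a smooth $\delta\in\mathcal D_\kappa$, and a solution starting at an optimal consensus state, such that
$$\limsup_{t\to\infty}\frac{\mathcal H(x(t))}{(\log t)^\nu}=\infty .$$

(iii) If the graph is not reversible, (ii) holds for $\kappa=\nu=0$ with $m=11$.

This section proves the estimate behind (i). Its constants $C,c>0$ depend only on the weighted graph. Fix an optimal consensus state $z$ and $T\ge8$, and put
$$D=\|x(0)-z\|+\int_0^T\|\delta\|\,dt,\qquad E_T=\frac{D^2}{T}+\int_{T/4}^T\|\delta\|^2dt .$$
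We first bound the velocity. The proof uses a half-derivative in time, a device from linear parabolic theory [11].

*Lemma 3.1:* $\displaystyle\int_{T/2}^T\Big(\|\dot x\|^2+\|\mathcal A(x)\|^2+\frac{[x]^2}{T}\Big)dt\le CE_T.$

*Proof:* Translate so that $z=0$, and set $\delta=0$ after time $T$. Write $p=\mathcal P(x)$, $h=x-p$ and $\mu=\langle h,p\rangle_w$. By (2), $\mu\ge0$. The identity
$$\tfrac12\tfrac{d}{dt}\|x\|^2+\langle Lx,x\rangle_w+\|h\|^2+\mu=\langle\delta,x\rangle_w$$
gives
$$\|x(t)\|\le D,\qquad\int_0^\infty\big(\langle Lx,x\rangle_w+\mu\big)dt\le D^2. \tag{4}$$

Let $\chi(t)=\chi_0(t/T)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, supported in $[1/4,2]$ and equal to $1$ on $[1/2,1]$. Then $X=\chi x$ satisfies
$$\dot X+LX+\chi h=f,\qquad f=\chi\delta+\dot\chi x,\qquad \|f\|_{L^2}^2\le CE_T. \tag{5}$$
For compactly supported real $H^1$ functions, scalar or stacked, set
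$$(U,V)_{1/2}=\frac1{2\pi}\int|\omega|\operatorname{Re}\langle\hat U,\hat V\rangle\,d\omega=\frac1{2\pi}\iint\frac{\langle U_s-U_t,V_s-V_t\rangle}{(s-t)^2}\,ds\,dt .$$
Here subscripts denote times, and stacked vectors carry the weighted inner product.

By (2), $\langle h_s,p_t\rangle_w\le\mu_s$. Hence
$$\langle\chi_sh_s-\chi_th_t,\ \chi_sp_s-\chi_tp_t\rangle_w\ge(\chi_s\mu_s-\chi_t\mu_t)(\chi_s-\chi_t).$$
Since $X=\chi h+\chi p$ and $\int|\omega||\hat\chi|\,d\omega\le C/T$, it follows that
$$(\chi h,X)_{1/2}\ge(\chi\mu,\chi)_{1/2}\ge-\frac CT\int_0^\infty\mu\,dt\ge-CE_T .$$
Pair the Fourier transform of (5) with $|\omega|\hat X$ and take real parts. The term $\dot X$ drops out, leaving
$$(LX,X)_{1/2}\le\|f\|_{L^2}\|\dot X\|_{L^2}+CE_T. \tag{6}$$

Next pair (5) with $\dot X$ in $L^2$. Plancherel's theorem and the comparisons following (1) give $|\int\langle LX,\dot X\rangle_w|\le C(LX,X)_{1/2}$. By (2) and integration by parts,
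$$\int\langle\chi h,\dot X\rangle_w=\int\Big(\tfrac{\chi^2}2\tfrac d{dt}\|h\|^2+\chi\dot\chi(\|h\|^2+\mu)\Big)=\int\chi\dot\chi\mu\ge-CE_T .$$
With (6), this yields $\|\dot X\|_{L^2}^2\le C\|f\|_{L^2}\|\dot X\|_{L^2}+CE_T$, so $\|\dot X\|_{L^2}^2\le CE_T$. The other two terms in the lemma are bounded using $\mathcal A(x)=\delta-\dot x$ and (4). □

The exponent $\kappa_*$ comes from the next lemma. Its proof uses a fractional multiplier of Zames–Falb type [12].

*Lemma 3.2:* Let $n\ge1$. Suppose that real stacked vectors $u_0,\dots,u_n$ and numbers $e_k\ge0$ satisfy
$$\mathcal B(u_k,u_l-u_k)\ge-e_k,\qquad\mathcal B(u_{k+1},u_{k+1}-u_k)\le e_k\qquad(0\le k<l\le n).$$
Then $[u_n-u_0]^2\le Cn^{\kappa_*}\sum_{k<n}e_k$.

*Proof:* Put $\Delta_k=u_{k+1}-u_k$ and $S=\sum_{k<n}e_k$. For $0\le a<b\le n$,
$$\sum_{a\le j\le k<b}\mathcal B(\Delta_j,\Delta_k)=\sum_{a\le k<b}\mathcal B(u_{k+1},\Delta_k)-\mathcal B(u_a,u_b-u_a)\le2\sum_{a\le k<b}e_k .$$
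Split $\{0,\dots,n-1\}$ into intervals by cutting each gap independently with probability $1-q$. Summing the last inequality over these intervals and taking expectations gives
$$\sum_{0\le j\le k<n}q^{k-j}\mathcal B(\Delta_j,\Delta_k)\le2S\qquad(0\le q\le1). \tag{7}$$

Let $\gamma=1-\kappa_*$. Let $q_0$ have the Beta$(\gamma,1-\gamma)$ distribution, with $q_0=1$ if $\gamma=1$. Its moments are the Taylor coefficients of $(1-z)^{-\gamma}$. Put
$$\hat\Delta(\omega)=\sum_{k<n}\Delta_ke^{-\mathrm ik\omega},\qquad\zeta(\omega)=1-(1-1/n)e^{\mathrm i\omega}.$$
Averaging (7) over $q=(1-1/n)q_0$ gives
$$\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\big(\zeta^{-\gamma}\mathcal B(\hat\Delta,\hat\Delta)\big)d\omega\le2S .$$
We have $\operatorname{Re}\zeta\ge1/n$ and $|\zeta|\le1/n+|\omega|$. Since $\theta=(1-\gamma)\pi/2$, concavity of the sine gives
$$\cos(\theta+\gamma|\arg\zeta|)=\sin\big(\gamma(\tfrac\pi2-|\arg\zeta|)\big)\ge\gamma\cos(\arg\zeta)\ge\frac{\gamma}{n|\zeta|}.$$
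Therefore
$$\int_{-\pi}^\pi n^\gamma(1+n|\omega|)^{-1-\gamma}[\hat\Delta]^2d\omega\le CS. \tag{8}$$

The sequence $\phi=n^{-1}\mathbf 1_{[0,2n)}*\mathbf 1_{(-n,0]}$ on $\mathbb Z$ equals $1$ on $[0,n]$. It satisfies $|\hat\phi(\omega)|\le Cn(1+n|\omega|)^{-2}$ on $[-\pi,\pi]$. Thus $u_n-u_0=\frac1{2\pi}\int_{-\pi}^\pi\overline{\hat\phi}\,\hat\Delta\,d\omega$. By Cauchy–Schwarz and (8),
$$[u_n-u_0]^2\le CS\int_{-\pi}^\pi n^{2-\gamma}(1+n|\omega|)^{\gamma-3}d\omega\le Cn^{1-\gamma}S.\qquad\square$$

*Proposition 3.1:* For $T\ge8$, we have $\rho(x(T))^2\le C(\log T)^{\kappa_*}E_T$.

*Proof:* Let $n$ be the largest integer with $2^{n+1}\le T/2$. For $0\le k\le n$, put $s_k=2^{n-k}$ and $I_k=[T-2s_k,T-s_k]$. Let $\epsilon_k$ be the integral over $I_k$ of the integrand in Lemma 3.1, so that $\sum_k\epsilon_k\le CE_T$. Choose $t_k\in I_k$ such that $g_k=\mathcal A(x(t_k))$ satisfies
$$\|g_k\|^2+[x(t_k)]^2/T\le\epsilon_k/s_k .$$
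In particular, $[x(t_0)]^2\le8\epsilon_0$.

Set $p_k=\mathcal P(x(t_k))$ and $u_k=(I+L)^{-1}p_k$. Then $x(t_k)-u_k=(I+L)^{-1}g_k$, which has norm at most $\|g_k\|$ by (1). Also,
$$x(t_k)-p_k=(x(t_k)-u_k)-Lu_k.$$
Hence (2) gives, for all $k,l$,
$$\mathcal B(u_k,u_l-u_k)\ge\langle x(t_k)-u_k,\,p_l-p_k\rangle_w\ge-\|g_k\|\,\|x(t_l)-x(t_k)\|. \tag{9}$$

Let $\sigma_k=\sum_{j=k}^n2^{(k-j)/2}\sqrt{\epsilon_j}$. Young's convolution inequality gives $\sum_k\sigma_k^2\le CE_T$. For $l>k$,
$$\|x(t_l)-x(t_k)\|\le\sum_{j=k}^n\sqrt{s_j\epsilon_j}=\sqrt{s_k}\,\sigma_k,\qquad\max\{\|g_k\|,\|g_{k+1}\|\}\le\frac{2\sigma_k}{\sqrt{s_k}}.$$
By (9), Lemma 3.2 applies with $e_k=2\sigma_k^2$. Together with the bounds on $[x(t_0)]$ and $x(t_k)-u_k$, it gives $[x(t_n)]^2\le Cn^{\kappa_*}E_T$.

Since $x-\mathcal P(x)=\mathcal A(x)-Lx$, we have $\rho(x)\le C([x]+\|\mathcal A(x)\|)$. This proves the estimate at $t_n$. It passes to $T$ because $\rho$ is Lipschitz, $T-t_n\le2$, and Lemma 3.1 gives $\|x(T)-x(t_n)\|^2\le CE_T$. □

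## IV. LOSS OF CONSENSUS

On a nonreversible graph, the coupling forces can do net work around a closed loop. We steer the disagreement along a curve with loops at every scale. The energy spent is of the order of a sum of squared increments, which tends to zero as the curve is sampled more finely. The area enclosed by the loops does not tend to zero, and it builds up the disagreement.

In this section $\theta>0$. Constants may depend on the graph and on parameters already fixed, but never on times or on the indices $n,k,l$.

The projection inequality (2) must hold for each agent separately. The first lemma reduces these $N$ conditions to one.

*Lemma 4.1:* There are angles $\varphi\in(0,\pi/2)$ arbitrarily close to $\theta$ for which some $\Xi\in(\mathbb C^2)^N$ satisfies
$$\langle(L\Xi)_i,((I+L)\Xi)_i\rangle=\beta:=1+\mathrm i\tan\varphi\qquad\text{for all }i. \tag{10}$$

*Proof:* After scaling and, if needed, conjugating a maximizer in Definition 2.1, we have $\xi$ with $\mathcal B(\xi,\xi)=e^{\mathrm i\theta}$. Put $\beta_i^0=\overline{(L\xi)_i}\,((I+L)\xi)_i$, so that $w^T\beta^0=e^{\mathrm i\theta}$.

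The map $L$ is invertible on $Z=\{y\in\mathbb C^N:w^Ty=0\}$. For $y\in Z$ and real $\epsilon\ne0$, take $\Xi_i=(\xi_i,\ \epsilon(L^{-1}y)_i+1/\epsilon)$. The left side of (10) becomes
$$\beta_i(y,\epsilon)=\beta_i^0+\bar y_i+\epsilon^2\bar y_i(y+L^{-1}y)_i .$$
The map $(y,\epsilon)\mapsto(\beta_i-\sum_jw_j\beta_j)_i\in Z$ is polynomial in real coordinates. At $\epsilon=0$ it equals $\bar y+\beta^0-e^{\mathrm i\theta}\mathbf 1$, which has a zero in $Z$ with invertible real derivative. By the implicit function theorem, for small $\epsilon\neq0$ we can make all $\beta_i$ equal, and their common value tends to $e^{\mathrm i\theta}$. Rescale $\Xi$ to make its real part $1$. □

Fix such $\varphi$ and $\Xi$, and define
$$b(u,v)=\operatorname{Re}(\beta\langle u,v\rangle)=\operatorname{Re}\langle u,v\rangle-\tan\varphi\operatorname{Im}\langle u,v\rangle .$$
For $1<\alpha<2$, let $\psi(\tau)=\min\{\tau^\alpha,\tau\}$. Call $(\alpha,K)$ *admissible* if there are a bounded $W:\mathbb R\to\mathbb C^K$ and a function $Y:\mathbb R\to\mathbb R$ such that, whenever $\tau=t-s>0$,
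$$|W_t-W_s|^2\le C\tau^\alpha,\qquad c\,\psi(\tau)\le G(s,t)\le C\psi(\tau), \tag{11}$$
where
$$G(s,t)=Y_t-Y_s-\tan\varphi\operatorname{Im}\langle W_s,W_t\rangle-\tfrac12|W_t-W_s|^2. \tag{12}$$

In our construction, (11) says that a multiple of the signed area cut off by each chord exceeds the squared length of the chord. Related curves appear as vertical curves in the Heisenberg group [13], [14]. We use a Weierstrass series and reuse coordinates at widely separated scales, as in Assouad's embedding [15].

*Lemma 4.2:* (a) Every $\alpha\in(1,1+2\varphi/\pi)$ is admissible with some finite $K$.

(b) Some $\alpha\in(1,2)$ is admissible with $K=1$.

*Proof:* For $\eta>0$, put $\lambda_j=e^{j\eta}$ and $\Lambda=e^{K\eta}$. With $\mathbf e_0,\dots,\mathbf e_{K-1}$ the standard basis, let
$$W_t=\sum_{j\ge0}\sqrt\eta\,\lambda_j^{-\alpha/2}e^{\mathrm i\lambda_jt}\,\mathbf e_{j\bmod K}.$$
This function is bounded. Splitting the series at $\lambda_j=1/\tau$ gives the first bound in (11). The same splitting shows that
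$$\Sigma(\tau)=\sum_{j\ge0}\eta\lambda_j^{-\alpha}\min\{\lambda_j\tau,(\lambda_j\tau)^2\}$$
is comparable to $\psi(\tau)$, with constants depending only on $\alpha$ and $\eta$.

For a partial sum of $W$, take $Y_t=\tan\varphi\operatorname{Im}\int_0^t\langle W_u,\dot W_u\rangle du$. Then
$$G(s,t)=-\int_s^tb(W_u-W_s,\dot W_u)\,du .$$
Expand this expression over pairs of frequencies. The diagonal terms are $\eta\lambda_j^{-\alpha}F(\lambda_j\tau)$, where
$$F(u)=\operatorname{Re}\big(\beta(e^{\mathrm iu}-1-\mathrm iu)\big)=\tan\varphi\,(u-\sin u)-(1-\cos u).$$
Note that $|F(u)|+|uF'(u)|\le C\min\{u,u^2\}$ for $u\ge0$.

Distinct frequencies interact only if they are $\lambda_j$ and $\lambda=\lambda_j\Lambda^{-d}$ for an integer $d\ge1$. Before coefficients are included, the integral in which the slower exponential is differentiated has modulus at most $\lambda\tau\min\{2,\lambda_j\tau\}$. Integration by parts bounds the other integral by twice this amount. Their coefficient has modulus $|\beta|\eta\lambda_j^{-\alpha}\Lambda^{d\alpha/2}$.

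The expansion therefore converges absolutely, and by (12) the functions $Y$ converge pointwise as well. In the limit,
$$\Big|G(s,t)-\sum_j\eta\lambda_j^{-\alpha}F(\lambda_j\tau)\Big|\le\frac{6|\beta|}{\Lambda^{1-\alpha/2}-1}\,\Sigma(\tau). \tag{13}$$
This gives the upper bound on $G$. It remains to choose the parameters so that the lower bound holds.

(a) Let $J(u)=\int_u^\infty F(v)v^{-1-\alpha}dv$. For $1<\alpha<2$, we have $\Gamma(-\alpha)>0$ and the classical formula
$$\int_0^\infty(e^{\mathrm iv}-1-\mathrm iv)v^{-1-\alpha}dv=\Gamma(-\alpha)e^{-\mathrm i\pi\alpha/2}.$$
Hence
$$J(0)=\Gamma(-\alpha)\frac{\cos(\pi\alpha/2-\varphi)}{\cos\varphi}>0 .$$
Moreover, $F(v)\cos\varphi\ge v\sin\varphi-2$ and $\sin\varphi\ge2\varphi/\pi>\alpha-1$. For $u\ge2$, these give
$$J(u)\cos\varphi\ge u^{1-\alpha}-\tfrac2\alpha u^{-\alpha}\ge(1-\tfrac1\alpha)u^{1-\alpha}.$$

The function $F$ starts at $0$, decreases on $(0,\pi-2\varphi)$ and increases on $(\pi-2\varphi,2\pi)$. On $[0,2]$, the function $J$ therefore increases and then possibly decreases, so $J\ge\min\{J(0),J(2)\}>0$ there. Altogether, $\tau^\alpha J(\tau)\ge c\,\psi(\tau)$ for all $\tau>0$.

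The sum in (13) is a Riemann sum of mesh $\eta$ for
$$\int_0^\infty e^{-\alpha v}F(e^v\tau)\,dv=\tau^\alpha J(\tau).$$
Its error is at most $\eta$ times the total variation of the integrand. This is at most $C\eta\,\psi(\tau)$, with $C$ independent of $\eta$ and $K$. Choose $\eta$ small, and then choose $K$ large in (13).

(b) Take $K=1$ and $\alpha\le3/2$. Fix $\Lambda=e^\eta\ge4$ so large that $6|\beta|/(\Lambda^{1/4}-1)\le\frac13\tan\varphi$. Considering $u\le1$ and $u\ge1$ separately gives
$$F(u)\ge\tan\varphi\,\min\{u,u^2\}-(2+\tan\varphi)\min\{1,u^2\}.$$
Let $\lambda_*$ be the least frequency with $\lambda_*\tau\ge1$. Summing geometric series, we find
$$\sum_j\eta\lambda_j^{-\alpha}\min\{1,(\lambda_j\tau)^2\}\le2\Lambda^2\eta\lambda_*^{-\alpha},\qquad\Sigma(\tau)\ge\frac{\eta\lambda_*^{-\alpha}}{1-\Lambda^{1-\alpha}}.$$
The ratio of the first sum to $\Sigma(\tau)$ tends to zero as $\alpha\downarrow1$, uniformly in $\tau$. For $\alpha$ close to $1$, (13) thus gives $G\ge\frac13\tan\varphi\,\Sigma(\tau)$. □

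We next turn the accumulated area into growth of the norm.

*Proposition 4.1:* Let $(\alpha,K)$ be admissible. There are constants $C$ and $M\ge2$ such that, for each $n\ge1$, there exist $r^0,\dots,r^n\in\mathbb C^{K+1}$ and numbers $0\le e_k\le Cn^{-\alpha}$ with $r^0=0$, $e_0=0$, $|r^n|=1$, $|r^k|\le C$, and
$$b(r^k,r^l-r^k)\ge e_k(1-M^{k-l})\qquad(0\le k,l\le n). \tag{14}$$

*Proof:* For small $\epsilon>0$, define
$$v^0_t=\sqrt{1-\epsilon^2|W_t|^2},\qquad v_t=(v^0_t,\epsilon W_t),\qquad R_t=e^{\epsilon^2Y_t}v_t .$$
Thus $|v_t|=1$. Let $\tau=t-s>0$ and $\Delta=\epsilon^2(Y_t-Y_s)$. By (11) and (12),
$$|Y_t-Y_s-G(s,t)|\le C\min\{\tau^{\alpha/2},1\}.$$
Hence, with constants independent of $\epsilon$,
$$|\Delta|\le C\epsilon^2\max\{\tau^{\alpha/2},\tau\},\qquad\Delta\ge\epsilon^2(c\tau-C),\qquad(v^0_t-v^0_s)^2\le C\epsilon^4\psi(\tau). \tag{15}$$
Equation (12) gives $b(v_s,v_t)=1-\Delta+\epsilon^2G-\frac12(v_t^0-v_s^0)^2$. Consequently,
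$$\frac{b(R_s,R_t-R_s)}{|R_s|^2}=e^\Delta b(v_s,v_t)-1=e^\Delta\Big(\epsilon^2G-\tfrac12(v_t^0-v_s^0)^2-(e^{-\Delta}-1+\Delta)\Big). \tag{16}$$

Suppose $\tau\le1/\epsilon$. For small $\epsilon$, we have $|\Delta|\le1$ and
$$0\le e^{-\Delta}-1+\Delta\le\Delta^2\le C\epsilon^3\psi(\tau).$$
So (16) lies between $c\epsilon^2\psi(\tau)$ and $C\epsilon^2\psi(\tau)$. If instead $\tau\ge1/\epsilon$, then $\Delta\ge c\epsilon$ and $b(v_s,v_t)\ge1-C\epsilon^2$. In this case (16) is at least a positive multiple of $\epsilon$.

Fix $\epsilon$ small enough for both cases. For some $\sigma>0$, we obtain
$$|R_s|\le Ce^{-\sigma\tau}|R_t|,\qquad b(R_s,R_t-R_s)\ge c|R_s|^2\min\{\tau^\alpha,1\}. \tag{17}$$
We also have
$$b(R_t,R_t-R_s)\le C|R_t|^2\min\{\tau^\alpha,1\}. \tag{18}$$
For $\tau\ge1$, this follows from $|R_s|\le C|R_t|$. For $\tau\le1$, write the left side as $|R_t-R_s|^2+b(R_s,R_t-R_s)$. Then use (11), (15) and the upper bound on (16).

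Set $r^0=0$ and, for $k\ge1$,
$$r^k=R_{\sigma^{-1}\log k}\big/|R_{\sigma^{-1}\log n}|.$$
By (17), $|r^k|\le Ck/n$. For $l>k\ge1$, we have $\log(l/k)\ge1/(2k)$, so for some constant $c_1>0$,
$$b(r^k,r^l-r^k)\ge e_k:=c_1|r^k|^2k^{-\alpha}.$$
Here $e_k\le Ck^{2-\alpha}n^{-2}\le Cn^{-\alpha}$. For $1\le l<k$, (18) gives
$$b(r^k,r^k-r^l)\le C|r^k|^2\Big(\frac{k-l}k\Big)^\alpha\le C_1e_k(k-l)^2,$$
and the same bound holds directly for $l=0$. Take $M=1+\max\{C_1,2\}$. Then $C_1d^2\le M^d-1$ for every integer $d\ge1$, which proves (14). □

The next lemma lets us prescribe a trajectory only at isolated states.

*Lemma 4.3:* Let $x',x''$ be states, let $s>0$, and suppose
$$\ell\ge\max\{\|x''-x'\|/s,\ \|\mathcal A(x')\|,\ \|\mathcal A(x'')\|\}.$$
Then a measurable disturbance with $\|\delta\|\le7\ell$ steers (3) from $x'$ to $x''$ in time $s$.

*Proof:* The map $\mathcal A$ is continuous and monotone. By Minty's theorem [8], $\mathcal J=(I+s\mathcal A)^{-1}$ is defined everywhere, and both $\mathcal J$ and $I-\mathcal J$ are nonexpansive. Let $u(t)$ move at constant velocity from $x'+s\mathcal A(x')$ to $x''+s\mathcal A(x'')$ in time $s$. Its speed is at most $3\ell$.

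The path $x(t)=\mathcal Ju(t)$ has the required endpoints, and $\|\dot x\|\le3\ell$ almost everywhere. Since $s\mathcal A(x)=(I-\mathcal J)u$, we also have $\|\mathcal A(x)\|\le4\ell$. Take $\delta=\dot x+\mathcal A(x)$. □

**Theorem 4.1:** If $(\alpha,K)$ is admissible, $\kappa,\nu\ge0$ and $\kappa+2\nu<\alpha-1$, then the conclusion of Theorem 3.1(ii) holds with $m=4K+7$.

*Proof:* Choose $\nu'>\nu$ with $\kappa+2\nu'<\alpha-1$. The construction has one stage for each $n\in\{2,4,8,\dots\}$.

Multiply the vectors of Proposition 4.1 by $n^{\nu'}$ and its numbers by $n^{2\nu'}$. Call the results $r^{n,k}$ and $e_{n,k}$. They still satisfy (14). Put
$$\varepsilon_n=n^{2\nu'-\alpha},\qquad d_{n,k}=nM^{n-k},\qquad B_n=M^{2n}.$$
Then
$$n^{-2}\le\varepsilon_n\le n^{-1},\qquad e_{n,k}\le C\varepsilon_n,\qquad|r^{n,k}|\le Cn,\qquad n\le d_{n,k}\le B_n .$$

*The sets.* Identify $\mathbb R^m$ with $(\mathbb C^2\otimes\mathbb C^{K+1})\times\mathbb R\times\mathbb R^2$, using the real part of the Hermitian product on the first block. For $0\le k\le n$, define
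$$p_i^{n,k}=\Big(((I+L)\Xi)_i\otimes r^{n,k},\ -d_{n,k},\ (B_n^4,B_n^8)\Big).$$
Set $h_i^{n,0}=0$ and, for $k\ge1$,
$$h_i^{n,k}=\Big(-(L\Xi)_i\otimes r^{n,k},\ \frac{e_{n,k}}{d_{n,k}},\ 4C_2B_n^{-6}(2B_n^4,-1)\Big),$$
where $C_2$ is chosen below. Let $\mathcal S_i$ be the closed convex hull of all the points $p_i^{n,k}$. The points $p_i^{n,0}$ do not depend on $i$, so $\mathcal S_0$ is nonempty and unbounded.

*Claim.* For all indices, $\langle h_i^{n,k},\,p_i^{n',l}-p_i^{n,k}\rangle\le0$.

We may assume $k\ge1$. If $n'=n$, then (10) shows that the inner product equals
$$-b(r^{n,k},r^{n,l}-r^{n,k})+e_{n,k}(1-M^{k-l}),$$
which is nonpositive by (14).

If $n'\ne n$, let $B=\max\{B_n,B_{n'}\}$. The first two blocks contribute at most a constant times $B^2$. We take $C_2$ to be that constant. The last block contributes
$$-4C_2B_n^{-6}(B_{n'}^4-B_n^4)^2\le-C_2B_n^{-6}B^8\le-C_2B^2.$$
This proves the claim.

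The inequality extends to the closed convex hull. By (2), the state $x^{n,k}=p^{n,k}+h^{n,k}$ therefore satisfies $\mathcal P(x^{n,k})=p^{n,k}$.

The first block of $x_i^{n,k}$ is $\Xi_i\otimes r^{n,k}$, and its other blocks do not depend on $i$. Hence $\mathcal A(x^{n,k})=Lx^{n,k}+h^{n,k}$ has zero first block, and its other blocks are those of $h^{n,k}$. Since $B_n^{-2}\le n^{-3}M^{-n}\le\varepsilon_n/d_{n,k}$, we obtain
$$\|\mathcal A(x^{n,k})\|\le\frac{C\varepsilon_n}{d_{n,k}},\qquad\|x^{n,k+1}-x^{n,k}\|\le Cd_{n,k}. \tag{19}$$
Each $x^{n,0}$ is an optimal consensus state. At the other end,
$$\mathcal H(x^{n,n})=n^{\nu'}\max_{i,j}|\Xi_i-\Xi_j|, \tag{20}$$
and the maximum is positive by (10).

*The disturbance.* Start at $x^{2,0}$. Stage $n$ visits $x^{n,0},x^{n,1},\dots,x^{n,n}$ and returns through the same states. It then moves from $x^{n,0}$ to $x^{2n,0}$.

Between $x^{n,k}$ and $x^{n,k+1}$, in either direction, (19) allows us to apply Lemma 4.3 with
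$$s=d_{n,k}^2/\varepsilon_n,\qquad\ell=C\varepsilon_n/d_{n,k}.$$
In the final move, $\mathcal A$ vanishes at both endpoints, and their distance is at most $CB_n^{16}$. There we take $s=B_n^{32}/\varepsilon_n$ and $\ell=C\varepsilon_nB_n^{-16}$.

Each of these $2n+1$ moves lasts at least one time unit and satisfies both $\|\delta\|\le C\varepsilon_n$ and $\int\|\delta\|^2dt\le C\varepsilon_n$. Stage $n$ ends by time $e^{Cn}$. Thus $\delta(t)\to0$, and
$$\int_0^\infty\log^\kappa(e+t)\|\delta\|^2dt\le C\sum_{n=2,4,8,\dots}n^{\kappa+1+2\nu'-\alpha}<\infty .$$
At the time $t_n$ when $x^{n,n}$ is reached, (20) gives
$$\mathcal H(x(t_n))/(\log t_n)^\nu\ge cn^{\nu'-\nu}\to\infty .$$

*Smoothing.* On each interval $(j,j+1)$, $j\ge0$, choose a smooth, compactly supported $\tilde\delta$ with the same uniform bound as $\delta$ there and with $\int_j^{j+1}\|\tilde\delta-\delta\|^2dt\le4^{-j}$. Then $\tilde\delta\in\mathcal D_\kappa$. By monotonicity of $\mathcal A$, the two solutions from $x^{2,0}$ differ by at most $\int_0^\infty\|\tilde\delta-\delta\|\,dt\le2$. The conclusion therefore holds for $\tilde\delta$. □

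*Proof of Theorem 3.1:* Let $\delta\in\mathcal D_\kappa$. Then $\int_{T/4}^T\|\delta\|^2dt=o(\log^{-\kappa}T)$. For fixed $T_0$ and large $T$, Cauchy–Schwarz gives
$$\frac1T\Big(\int_{T_0}^T\|\delta\|\,dt\Big)^2\le\frac{C_\kappa}{\log^\kappa T}\int_{T_0}^\infty\log^\kappa(e+t)\|\delta\|^2dt .$$
The last integral tends to zero as $T_0\to\infty$. Hence $E_T=o(\log^{-\kappa}T)$, and Proposition 3.1 proves (i).

For (ii), choose $\alpha$ with $\kappa+2\nu<\alpha-1<\kappa_*$. Lemma 4.1 supplies $\varphi$ with $\alpha-1<2\varphi/\pi$. Now apply Lemma 4.2(a) and Theorem 4.1. For (iii), use Lemma 4.2(b) instead, which gives $K=1$ and $m=11$. The stated equivalence follows from (i) and from (ii) with $\nu=0$. □

*Remark 4.1:* The examples need an unbounded intersection. Suppose $\mathcal S_0$ is bounded, and let $V$ be the distance, in the norm $\|\cdot\|$, to the optimal consensus states. By (1) and (2), $\frac12\frac d{dt}V^2\le-c\rho^2+V\|\delta\|$. Convexity of $\rho$ and compactness give $\rho\ge c_\epsilon V$ whenever $V\ge\epsilon$. So $V\to0$ for every vanishing disturbance.

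*Remark 4.2:* Boundedness does not restore a uniform energy estimate. A single stage of the construction, with $\nu'=0$ and $K=1$, uses polytopes in $\mathbb R^{11}$. It moves from optimal consensus to a fixed positive disagreement with energy $O(n^{1-\alpha})\to0$. This is impossible on a reversible graph. There $\mathcal A$ is the gradient of $\Phi=\frac12\langle Lx,x\rangle_w+\frac12\|x-\mathcal P(x)\|^2$ in the weighted inner product, and $\dot\Phi\le\|\delta\|^2/4$.

## V. CONCLUSIONS

The robustness of plain consensus to vanishing disturbances does not extend to the optimal consensus flow with unbounded convex sets. On a fixed strongly connected graph with constant weights, finite disturbance energy guarantees that the disagreement and the distances to the individual sets vanish exactly when the graph is reversible. In general, the smallest power of $\log t$ by which the energy must be weighted to give this guarantee in all dimensions is $2\theta/\pi$. We have not determined the threshold in a prescribed dimension or under switching graphs.
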